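# Out-of-distribution Generalization When Some Source Domains Are Bad: A Trichotomy of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Gong & Liu (2026) assign to each source domain a rate at which it transfers to an unseen target. When the domains need not share an optimal classifier, their best parameter-free guarantee is the average of these rates. We ask whether the average can be replaced by a quantile, such as the median. Suppose that all but a fraction $\eta$ of the sources have rate at most $r$, and that the target has Bernstein exponent $\beta$. For every VC class with at least three hypotheses and all sufficiently small $\eta$, we determine the minimax target excess risk up to constants that do not depend on the class. It is $r$ for finite classes, $r+\eta r^\beta$ for infinite classes of finite star number, and $r+\min\{\eta,r^\beta\}$ for all others. Under the relaxed Bernstein condition of Zou et al., which permits several target optima, every infinite VC class has rate $r+\eta$, whatever the exponent. In that case, following a randomly chosen source is optimal even in the leading constant.

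## 1. Introduction

### 1.1. Background

In out-of-distribution (OOD) generalization, a learner receives samples from sources $P_1,\dots,P_K$ and is evaluated on a target $Q$ from which it has no data. For a class of VC dimension $d$, Zou et al. (2026) show that empirical risk minimization (ERM) on source $i$ has target excess risk of order at most

$$r_i\approx\alpha_i+(d/n_i)^{\frac1{(2-\beta_i)\rho_i}}.$$

Here $n_i$ is the sample size, $\beta_i$ the source's noise exponent, $\rho_i$ its transfer exponent, and $\alpha_i$ the target excess risk of its optimal classifier.

An oracle that knows these parameters attains $\min_i r_i$, and this is optimal. Zou et al. also attain the minimum without an oracle, assuming that the domains share an optimum and the samples share an empirical optimum. Without such assumptions, their best guarantee is the average of the $r_i$. It is attained by randomized ERM (R-ERM), which follows the ERM of a uniformly random source.

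A single misleading source keeps this average away from zero, however good the others are. Moreover, the model includes a noise exponent $\beta$ for the target, which appears in none of these rates. This suggests two questions.

> **Questions**
> 1. Without a shared optimum, can a learner attain the median of the source rates, or some other quantile, in place of their average?
> 2. Does the noise exponent of the target affect the answer?

We show that $\beta$ governs the price of replacing the average by a quantile.

### 1.2. Overview of the Main Results

Suppose that $r_i\le r$ for all but $b\geq1$ sources, and put $\eta=b/K$. The exceptional sources are unknown and arbitrary. The guarantee for R-ERM is then $O(r+\eta)$.

We consider two conditions on the target. The Bernstein class condition (BCC) says that nearly optimal hypotheses are close to one fixed optimum. The relaxed condition (RBCC) of Zou et al. says that each is close to some optimum.

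**Theorem 1.1** (Trichotomy, Informal Version of Corollary 5.7). *Let $\mathcal H$ be a VC class with at least three hypotheses and star number $\mathfrak s$. For all $\eta\le\eta_0(\mathcal H)$, the minimax target excess risk has the following order.*

| Class | Example | Target satisfies BCC | Target satisfies RBCC |
|---|---|---|---|
| finite | a finite dictionary | $r$ | $r$ |
| infinite, $\mathfrak s<\infty$ | thresholds | $r+\eta\,r^\beta$ | $r+\eta$ |
| $\mathfrak s=\infty$ | intervals, half-planes | $r+\min\{\eta,r^\beta\}$ | $r+\eta$ |

*The implied constants do not depend on $\mathcal H$, $K$, $b$, $r$ or $\beta$.*

For example, take the BCC with $\beta=1/2$, let $\eta=r^{1/4}$, and let $r\to0$. R-ERM guarantees $r^{1/4}$. The optimal rates are $r^{1/2}$ for half-planes, $r^{3/4}$ for thresholds, and $r$ for finite classes.

**Theorem 1.2** (Optimality of a Random Source, Informal Version of Theorem 4.5). *Under the RBCC, for every infinite VC class and every learner, there is a probability vector $w$ such that the learner's worst-case excess risk is at least $(1-o(1))\sum_iw_i\alpha_i$ as $\alpha\to0$.*

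The **contributions** are the following.

- We prove lower bounds for each individual VC class. They apply to improper and randomized learners, even with unlimited source data (Section 4).
- We match them with two algorithms that use $b$ and none of the distributional parameters (Section 5).
- We show that the RBCC, which gives the same single-source rates as the BCC, rules out consistency for every infinite VC class once one source may be bad (Remark 4.4).

Sections 2 and 3 cover earlier work and definitions. Sections 4 and 5 state the bounds, and Section 6 discusses their scope. Full proofs are in Appendices A and B.

## 2. Related Works

### 2.1. Learning from Sources of Unknown Quality

Transfer exponents were introduced by Hanneke & Kpotufe (2019). Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) prove limits on adaptation for many tasks with a common optimal classifier. Their obstruction comes from sampling noise, whereas ours persists when the source distributions are known exactly. Chakraborty & Maity (2026) study the cost of unknown source biases in parameter estimation with a target sample.

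Konstantinov et al. (2020) tolerate a minority of corrupted sources when all the clean sources equal the target. Qiao (2018) allows different marginals but assumes a common labeling function. Dwork, Ghasemi & Hu (2026) assume that one hypothesis is accurate on every source, and compete with the worst hypothesis that is accurate on all or most sources. Our good sources need not have a common optimum.

### 2.2. Robust Voting and the Star Number

Hsu & Sabato (2016) combine mostly good predictors through a metric or through pointwise medians. Maillard, Arlot & Lerasle (2021) show that a majority vote loses only a constant factor in excess risk over the Bayes classifier. Our lower bounds show that, for excess risk over a class, no aggregation rule has a comparable guarantee against bad voters. Random dictators and truncated means are known to be optimal in Bayesian models of expert advice (Arieli et al., 2023; Guo & Kong, 2024), which involve no hypothesis class.

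The star number comes from active learning (Hanneke & Yang, 2015). Stars and chains are known to be unavoidable in large classes (Balogh & Bollobás, 2005; Li et al., 2022; Hanneke, 2024). Appendix C explains why we need more than their presence. To our knowledge, the rates in Theorem 1.1 have not been characterized before.

## 3. Preliminaries

**Notations.** Write $[K]=\{1,\dots,K\}$ and $\pi(f)=\int f\,d\pi$. Labels are $0$ and $1$. We use the convention $0^0=1$.

**Setups.** Throughout, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least three members and VC dimension $d<\infty$. We make the usual measurability assumptions and assume that risk minima over $\mathcal H$ are attained.

A randomized classifier is a function $f:\mathcal X\to[0,1]$ that gives the probability of predicting $1$. Its risk and excess risk under $D$ are

$$R_D(f)=\mathbb E_D|f(X)-Y|,\qquad \mathcal E_D(f)=R_D(f)-\min_{h\in\mathcal H}R_D(h).$$

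Both are affine in $f$. We call $D$ *realizable* if some $h\in\mathcal H$ has zero risk.

A learner $\mathcal A$ receives independent samples $S_i\sim P_i^{n_i}$, may use internal randomness, and returns a randomized classifier $\mathcal A(S)$. We write $\hat h_i$ for an ERM on $S_i$, and set

$$A_i=\frac{d\ln(en_i)+\ln K}{n_i}.$$

**Definition 3.1** (Bernstein Conditions). Let $\beta\in[0,1]$ and let $\mathcal H_D$ be the set of minimizers of $R_D$ in $\mathcal H$. The distribution $D$ satisfies $\mathrm{BCC}(\beta,C)$ if there is $h^*\in\mathcal H_D$ with

$$D_X(h\ne h^*)\le C\,\mathcal E_D(h)^\beta\quad\text{for all }h\in\mathcal H.$$

It satisfies $\mathrm{RBCC}(\beta,C)$ if

$$\inf_{h^*\in\mathcal H_D}D_X(h\ne h^*)\le C\,\mathcal E_D(h)^\beta\quad\text{for all }h\in\mathcal H.$$

**Definition 3.2** (Transfer Exponent). A source $P$ has transfer exponent $\rho\ge1$ to $Q$, with constant $C$ and bias at most $\alpha$, if some $h_P^*\in\mathcal H_P$ satisfies $\mathcal E_Q(h_P^*)\le\alpha$ and

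$$\mathcal E_Q(h)-\mathcal E_Q(h_P^*)\le C\,\mathcal E_P(h)^{1/\rho}\quad\text{for all }h\in\mathcal H.$$

In both definitions, the condition with exponent $1$ implies the condition with any other admissible exponent. Realizable distributions satisfy $\mathrm{BCC}(1,1)$.

**Definition 3.3** (Star Number, Hanneke & Yang, 2015). The star number $\mathfrak s$ is the supremum of all $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s\in\mathcal H$ such that, for $i,j\in[s]$, we have $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

Thresholds on the line have $\mathfrak s=2$. Intervals, and halfspaces in dimension at least two, have $\mathfrak s=\infty$.

## 4. Lower Bounds

Fix $C\ge20$, $\beta\in[0,1]$, and $r$ with $2\max_iA_i\le r\le1$. The restriction on $r$ is mild, since $A_i$ is the smallest rate that source $i$ can have.

**Definition 4.1** (Good Sources and Minimax Risk). Source $i$ is *good* if, for some $\beta_i,\rho_i,\alpha_i$, it satisfies $\mathrm{RBCC}(\beta_i,C)$, has transfer exponent $\rho_i$ to $Q$ with constant $C$ and bias at most $\alpha_i$, and

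$$\alpha_i+A_i^{\frac1{(2-\beta_i)\rho_i}}\le r.$$

Let $W_b(\mathcal A)$ be the supremum of $\mathbb E\,\mathcal E_Q(\mathcal A(S))$ over all tuples $(P_1,\dots,P_K,Q)$ in which at least $K-b$ sources are good and $Q$ satisfies $\mathrm{BCC}(\beta,C)$. Put

$$M_b=\inf_{\mathcal A}W_b(\mathcal A).$$

Define $M_b^{\rm rel}$ in the same way, with $Q$ satisfying $\mathrm{RBCC}(\beta,C)$. Thus $M_b^{\rm rel}\ge M_b$.

**Theorem 4.2** (Lower Bounds). *Let $1\le b<K/2$ and $\eta=b/K$.*

*(a) For every class, $M_b\ge r/4$.*

*(b) If $\mathfrak s=\infty$, every learner satisfies*

$$W_b(\mathcal A)\ge\eta/4\qquad\text{or}\qquad W_0(\mathcal A)\ge\min\{\eta,r^\beta\}/64.$$

*In particular, $M_b\ge\min\{\eta,r^\beta\}/64$.*

*(c) If $\mathcal H$ is infinite, then $M_b\ge\eta r^\beta/64$.*

*(d) If $\mathcal H$ is infinite, then $M_b^{\rm rel}\ge\eta/64$.*

In the proofs, every source is realizable and has transfer exponent $1$. A bad source is bad only because of its bias.

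*Remark* 4.3 (A Good Majority Is Necessary). Suppose $b\ge K/2$, and take a point $x$ on which two hypotheses disagree. Split the sources into two groups of size at most $b$, concentrated on $(x,0)$ and $(x,1)$ respectively. Either point mass may be the target, so $M_b\ge1/2$.

*Remark* 4.4 (Two Consequences). By (d), one bad source prevents consistency under the RBCC for fixed $K$, even when $\beta=1$. By (b), when $\mathfrak s=\infty$, a learner that improves substantially on the term $\eta$ of R-ERM must pay order $\min\{\eta,r^\beta\}$ on some instance with no bad source at all.

The next result identifies the leading constant under the RBCC.

**Theorem 4.5** (Optimality of a Random Source). *Let $\mathcal H$ be infinite and $K\ge2$. For every learner and all sample sizes, there is a probability vector $w$ on $[K]$ with the following property. For every $\alpha\in[0,1]^K$ with $\sum_i\alpha_i\le1/8$, there is a tuple such that*

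- *each $P_i$ is realizable and has transfer exponent $1$, with constant $20$ and bias at most $\alpha_i$;*
- *$Q$ satisfies $\mathrm{RBCC}(1,3)$;*
- *the learner's excess risk satisfies*

$$\mathbb E\,\mathcal E_Q(\mathcal A(S))\ge\frac{\sum_iw_i\alpha_i}{1+16K\sum_iw_i\alpha_i}.$$

The rule $\sum_iw_i\hat h_i$ has expected excess risk at most $\sum_iw_i\alpha_i+o(1)$ as the samples grow, by (8) below. To first order in the biases, every learner is therefore matched by a weighted R-ERM whose weights are fixed in advance.

*Proof Sketch of Theorem 4.2(b).* Consider the class of singletons, together with the empty set. Divide the sources into $m\approx1/\eta$ groups, and let group $j$ recommend $\{x_j\}$.

Group $j$ may be the bad one, with the target concentrated on $(x_j,0)$. The learner must therefore predict $1$ at $x_j$ with small probability, for every $j$.

On the other hand, the target may put mass $\tau$ on each $(x_j,1)$. All recommendations are then optimal, and a learner that distrusts them all loses about $\tau$. The RBCC allows $\tau\approx1/m$. To obtain the BCC, we break the tie by an amount of order $r$, which also requires $\tau\lesssim r^\beta$.

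Appendix A reproduces this behavior inside every VC class of infinite star number, with absolute constants.

## 5. Upper Bounds

Fix a set $G$ of exactly $K-b$ good sources, unknown to the learner, and put

$$\zeta=\max_{i\in G}\mathcal E_Q(\hat h_i).$$

**Lemma 5.1** (Single-Source ERM). *There is a constant $C_1$, depending only on $C$, such that $\mathbb P(\zeta>C_1(1+t)r)\le e^{-t}$ for all $t>0$. Hence $\mathbb E\zeta\le2C_1r$.*

The bounds below are deterministic inequalities in $\zeta$. They therefore give guarantees both in expectation and with high probability.

### 5.1. The Case of an Arbitrary Class

The first algorithm is the classical trimmed mean, applied at each test point.

> **Algorithm 1** The Trimmed Vote
>
> **Input:** $\mathcal H$, $S_1,\dots,S_K$, and $1\le b<K/2$.
>
> Compute $\hat h_1,\dots,\hat h_K$.
>
> **Output:** $\hat f(x)=\dfrac{\sum_i\hat h_i(x)-b}{K-2b}$, clipped to $[0,1]$.

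**Theorem 5.2** (Upper Bound for Algorithm 1). *Let $\kappa=b/(K-2b)$. For every target, $\mathcal E_Q(\hat f)\le\zeta+\kappa$. If $Q$ satisfies $\mathrm{BCC}(\beta,C)$, then also*

$$\mathcal E_Q(\hat f)\le\zeta+C\zeta^\beta\min\{\max(1,\kappa),\ \kappa\mathfrak s\}.$$

*Remark* 5.3 (The Median). Fix an odd $K\ge3$ and let $b=(K-1)/2$, so that $r$ bounds the median source rate. For every infinite VC class, Theorems 4.2 and 5.2 give $M_b=\Theta(r^\beta)$, with constants depending on $K$ and $C$. Thus the median rate itself is attainable exactly when $\beta=1$.

### 5.2. The Case of Finite Star Number

For $\eta\le1/3$, Theorem 5.2 gives $O(r+\mathfrak s\,\eta r^\beta)$. For small $\eta$ we can remove the factor $\mathfrak s$ by discarding whole classifiers.

**Definition 5.4** (Covering). A hypothesis $g$ is *covered* by $g_1,\dots,g_t$, not necessarily distinct, if $g(x)\in\{g_1(x),\dots,g_t(x)\}$ for every $x$. Let $N_t$ be the supremum of the lengths of lists from $\mathcal H$ in which no entry is covered by $t$ of the other entries.

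Covering by one hypothesis is equality, so $N_1=|\mathcal H|$ for finite classes. For thresholds, $N_2=2$.

**Lemma 5.5.** *If $\mathfrak s<\infty$, then $N_2<\infty$.*

> **Algorithm 2** The Certified Average
>
> **Input:** $\mathcal H$, $S_1,\dots,S_K$, $b\ge1$, and $t\in\{1,2\}$.
>
> Compute $\hat h_1,\dots,\hat h_K$.
>
> Call $j$ *certified* if, for every $B\subseteq[K]$ with $|B|\le b$, the hypothesis $\hat h_j$ is covered by $t$ members of $(\hat h_i)_{i\notin B}$.
>
> **Output:** the average $\hat f$ of $\hat h_j$ over the certified indices $j$.

**Theorem 5.6** (Upper Bound for Algorithm 2). *Suppose $\eta\le1/(6N_t)$. Then at least $K/2$ indices are certified. If $t=1$, then $\mathcal E_Q(\hat f)\le\zeta$ for every target. If $t=2$ and $Q$ satisfies $\mathrm{BCC}(\beta,C)$, then*

$$\mathcal E_Q(\hat f)\le\zeta+4C\eta\,\zeta^\beta.$$

**Corollary 5.7** (Trichotomy). *Let $b\ge1$ and $\eta=b/K$. Up to constants depending only on $C$,*

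$$M_b\asymp\begin{cases}r&\text{if }\mathcal H\text{ is finite and }\eta\le1/(6|\mathcal H|),\\ r+\eta r^\beta&\text{if }\mathcal H\text{ is infinite, }\mathfrak s<\infty\text{ and }\eta\le1/(6N_2),\\ r+\min\{\eta,r^\beta\}&\text{if }\mathfrak s=\infty\text{ and }\eta\le1/3.\end{cases}$$

*In the first case, $M_b^{\rm rel}\asymp r$ as well. For every infinite $\mathcal H$ and every $\eta<1/2$, we have $M_b^{\rm rel}\asymp r+\eta$.*

## 6. Discussion

**Misspecification.** The additional terms arise only when the target's Bayes classifier $g$ lies outside $\mathcal H$. If $g\in\mathcal H$, the excess risk of $f$ is a nonnegatively weighted integral of $|f-g|$. Inequality (9) below then gives $\mathcal E_Q(\hat f)\le(1+\kappa)\zeta$ for the trimmed vote, in line with Maillard et al. (2021).

**The restriction to small $\eta$.** Some restriction is necessary. On the domain $\{0,\dots,m\}$, take the empty set and the singletons $\{1\},\dots,\{m\}$. This finite class satisfies the conclusions of Lemma A.3 with point masses, so it has the third rate when $1/m\le\eta\le1/3$. For infinite classes of finite star number and $1/(6N_2)<\eta\le1/3$, our bounds differ by a factor of at most $O(\mathfrak s)$.

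**Scope.** The lower bounds under the BCC use good sources with biases of order $r$. They do not apply when all good sources are promised to share an optimum with the target. We make no claim about computational efficiency, and Lemma 5.5 gives no useful numerical bound on $N_2$.

## 7. Conclusion

Without a shared optimum, a learner can compete with a quantile of the source rates at a price set by the target's Bernstein exponent. For a small fraction of bad sources, that price has three possible forms, determined by whether the class and its star number are finite. Under the relaxed Bernstein condition, averaging over the sources is optimal for every infinite VC class.

## References

- Arieli, I., Babichenko, Y., Talgam-Cohen, I., and Zabarnyi, K. Universally robust information aggregation for binary decisions. *EC*, 2023.
- Assouad, P. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
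- Balogh, J. and Bollobás, B. Unavoidable traces of set systems. *Combinatorica*, 2005.
- Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- Dwork, C., Ghasemi, A., and Hu, L. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.
- Guo, Y. and Kong, Y. Robust decision aggregation with adversarial experts. arXiv:2403.08222, 2024.
- Hanneke, S. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.
- Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. *NeurIPS*, 2019.
- Hanneke, S. and Kpotufe, S. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.
- Hanneke, S. and Xu, M. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
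- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Konstantinov, N., Frantar, E., Alistarh, D., and Lampert, C. H. On the sample complexity of adversarial multi-source PAC learning. *ICML*, 2020.
- Li, G., Kamath, P., Foster, D. J., and Srebro, N. Understanding the eluder dimension. *NeurIPS*, 2022.
- Maillard, G., Arlot, S., and Lerasle, M. Aggregated hold-out. *JMLR*, 2021.
- Qiao, M. Do outliers ruin collaboration? *ICML*, 2018.
- Simon, P. *A Guide to NIP Theories*. Cambridge University Press, 2015.
- Zou, X., Gong, X., and Liu, W. Generalization bounds for out-of-distribution generalization. *ICML*, 2026.

## A. Proofs of the Lower Bounds

### A.1. Homogeneous Tuples

A *subword* of a binary word is obtained by deleting letters. A *run* is a maximal block of equal consecutive letters. The *trace* of a class on a tuple is the set of words that its members realize on that tuple. Subtuples keep their order.

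**Lemma A.1.** *Let $\mathcal G$ be a class of binary functions with VC dimension $D<\infty$. Let $\mathcal F$ be a family of tuples from its domain that is closed under taking subtuples and has arbitrarily long members. Then there is a set $L$ of binary words such that:*

1. *For each $N$, some $N$-tuple in $\mathcal F$ is* homogeneous*: for every $\ell\le N$, each of its $\ell$-subtuples has trace $L\cap\{0,1\}^\ell$.*
2. *$L$ is closed under subwords, and its words have at most $2D+1$ runs.*

*Proof.* Take a very long member of $\mathcal F$ and color each $\ell$-subtuple by its trace. Applying the finite Ramsey theorem for $\ell=1,\dots,N$ gives an $N$-tuple on which this color depends only on $\ell$. Call the resulting sequence $(L_1,\dots,L_N)$ its type.

There are finitely many types of each length, and truncating a type gives a type. König's lemma yields an infinite sequence $(L_\ell)$ all of whose initial segments are types. Put $L=\bigcup_\ell L_\ell$. This proves item 1, and closure under subwords follows by restriction.

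A word with at least $2D+2$ runs contains every word of length $D+1$ as a subword. If it belonged to $L$, a homogeneous $(D+1)$-tuple would be shattered. ∎

**Lemma A.2.** *Suppose $\mathfrak s<\infty$. In Lemma A.1, let $\mathcal G$ be either $\mathcal H$ or its dual class $\{h\mapsto h(x):x\in\mathcal X\}$. Then every word in $L$ has at most two runs.*

*Proof.* The dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983), so Lemma A.1 applies in both cases. Let $k$ be the largest number of runs of a word in $L$, and suppose $k\ge3$.

Put $T=\mathfrak s+2$ and take a homogeneous tuple of length $2(k+1)T$. Since $L$ contains an alternating word of length $k$, some member of $\mathcal G$ alternates on positions $2T,4T,\dots,2kT$. Its word on the whole tuple lies in $L$, so it has exactly $k$ runs, the $j$-th of which contains position $2jT$. The first and last runs have length at least $2T$. Any two consecutive runs have total length greater than $2T$.

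If the third run has length at least $T$, the first three runs contain a subword $a^T\bar a\,a^T$, where $\bar a=1-a$. Otherwise $k\ge4$, the second and fourth runs are both longer than $T$, and runs two to four contain a subword of this form.

By closure under subwords, all words of length $T$ with exactly one letter $\bar a$ are realized on a homogeneous $T$-tuple. In both the primal and the dual case, we obtain $g_1,\dots,g_T\in\mathcal H$ and points $x_1,\dots,x_T$ with $g_i(x_j)=\bar a$ exactly when $i=j$. Taking $g_T$ as the center gives a star of size $T-1>\mathfrak s$, a contradiction. ∎

### A.2. Construction for Infinite Star Number

Exchanging the two labels everywhere does not change the learning problem, and we do so if needed.

**Lemma A.3.** *Suppose $\mathfrak s=\infty$ and $m\ge2$. There are probability measures $\pi_0,\dots,\pi_m$ on $\mathcal X$ with disjoint finite supports, hypotheses $h_0,\dots,h_m\in\mathcal H$, and labeled distributions $D_1,\dots,D_m$ with the following properties. Write $\sigma(f)=\sum_{i=1}^m\pi_i(f)$.*

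*(i) On the union of the supports, $h_0$ is zero, and $h_i$ is the indicator of $\operatorname{supp}\pi_i$ for $i\ge1$.*

*(ii) Every $h\in\mathcal H$ satisfies $\sigma(h)\le1+4m\,\pi_0(h)$.*

*(iii) For every $h\in\mathcal H$, some $h'\in\mathcal H$ satisfies $\pi_0(h')=0$, $\sigma(h')=1$ and $\sum_{i=1}^m\pi_i(h\ne h')=|1-\sigma(h)|$.*

*(iv) For $i\in[m]$, we have $R_{D_i}(h_i)=0$, and $\pi_j(h\ne h_i)\le20R_{D_i}(h)$ for all $h\in\mathcal H$ and $0\le j\le m$.*

*Proof.* The center of a star has the same label on at least half of its points. After a possible exchange of labels, there are therefore arbitrarily long tuples of distinct points on which every word with exactly one $1$ is realized. These tuples form a family closed under subtuples. Apply Lemma A.1 to it.

Then $0^T10^T\in L$ for all $T$. Let $k\ge1$ be the largest integer such that

$$(0^T1)^k0^T\in L\quad\text{for all }T.$$

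It exists because the number of runs is bounded. By closure under subwords, $L$ contains every word with at most $k$ ones. By maximality of $k$, we can fix $T\ge1$ with

$$(0^T1)^{k+1}0^T\notin L.\tag{1}$$

**The points.** Take a homogeneous tuple and divide it, in order, as

$$\Gamma_0,\ c_1,\ \Gamma_1,\ c_2,\ \dots,\ c_{mk},\ \Gamma_{mk}.$$

Each *candidate* $c_j$ is one point, and each *gap* $\Gamma_j$ consists of $2T$ points. Let $\pi_0$ be uniform on the union of the gaps. For $i\in[m]$, let $\pi_i$ be uniform on the $k$ candidates $c_j$ with $j\equiv i\pmod m$.

Every word with at most $k$ ones is realized, which gives (i). For (iii), enlarge or shrink the set of candidates labeled $1$ by $h$ to a set of size $k$, and let $h'$ realize its indicator.

Given $h$, call a gap *clean* if $h$ has at least $T$ zeros on it, and *dirty* otherwise. On a dirty gap, more than half of the labels are $1$. From (1) we obtain:

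> (∗) There are no $k+1$ disjoint stretches of the tuple, each containing a $1$ of $h$, with a clean gap before the first, between each two consecutive ones, and after the last.

**Proof of (ii).** Let $\Delta$ be the number of dirty gaps. We claim that $h$ labels at most $k+\Delta$ candidates with $1$. This is immediate if no gap is clean.

Otherwise, the clean gaps cut the tuple into stretches. A stretch between consecutive clean gaps has one more candidate than it has dirty gaps. By (∗), at most $k$ such stretches contain a $1$. Each of the two outer stretches has as many candidates as dirty gaps. Summing proves the claim.

Finally, $\Delta\le2(mk+1)\pi_0(h)\le4mk\,\pi_0(h)$. Dividing the claim by $k$ gives (ii).

**Proof of (iv).** Fix $i$, and call the points of $\operatorname{supp}\pi_i$ the *own candidates*. Call a gap *watched* if it is adjacent to an own candidate or is one of $\Gamma_0,\Gamma_{mk}$. The own candidates and the watched gaps form at most $3k+2\le5k$ *pieces*.

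Let $D_i$ choose a piece uniformly, choose a point uniformly within it, and label that point by $h_i$. For $h\in\mathcal H$, let $E$ be the sum over the pieces of the fraction of points on which $h\ne h_i$. Then $E\le5kR_{D_i}(h)$.

The stretches between consecutive watched gaps are called *cells*. Each own candidate is a cell by itself. Call the remaining cells *foreign*. A foreign cell contains at most one candidate from each residue class and at most $m-2$ gaps, and $h_i$ vanishes on it. Every point outside the pieces lies in a foreign cell.

Let $F$ be the number of foreign cells containing a $1$ of $h$. Let $a$ be the number of own candidates that $h$ labels $0$, and let $\Delta'$ be the number of dirty watched gaps. By (∗), at most $k$ cells contain a $1$ and have both bounding gaps clean. Each dirty gap bounds at most two cells. Hence $F+(k-a)\le k+2\Delta'$, and so

$$F\le a+2\Delta'\le4E.$$

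It follows that $\pi_i(h\ne h_i)\le E/k$, and that $\pi_j(h\ne h_i)\le F/k\le4E/k$ for $j\notin\{0,i\}$. Also,

$$\pi_0(h\ne h_i)\le\frac{E+(m-2)F}{mk+1}\le\frac{4E}k.$$

Since $4E/k\le20R_{D_i}(h)$, this proves (iv). ∎

**Construction of the targets.** For $\alpha\in[0,1]^m$ with $\sum_i\alpha_i\le1$, let $Q^\alpha$ have marginal $\sum_i\alpha_i\pi_i+(1-\sum_i\alpha_i)\pi_0$ and all labels $0$. It is realized by $h_0$, and

$$\mathcal E_{Q^\alpha}(h_i)=\alpha_i,\qquad\mathcal E_{Q^\alpha}(f)\ge\sum_i\alpha_i\pi_i(f).\tag{2}$$

For $0<\tau\le1/(16m)$ and $0\le\gamma\le1/4$, let $Q^{\tau,\gamma}$ have marginal

$$\tau\sum_{i=1}^m\pi_i+\gamma\pi_1+\lambda\pi_0,\qquad\lambda=1-m\tau-\gamma.$$

Its label is $0$ on $\operatorname{supp}\pi_0$ and $1$ elsewhere.

**Lemma A.4.** *Let $Q=Q^{\tau,\gamma}$. Then $\mathcal E_Q(h_i)\le\gamma$ for $i\in[m]$, and $\mathcal E_Q(f)\ge\tau(1-\sigma(f))$ for every randomized classifier $f$. If $\gamma>0$ and $\tau\le\gamma^\beta$, then $Q$ satisfies $\mathrm{BCC}(\beta,5)$. If $\gamma=0$, it satisfies $\mathrm{RBCC}(1,3)$.*

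*Proof.* Direct computation gives

$$R_Q(f)-R_Q(h_1)=\tau(1-\sigma(f))+\gamma(1-\pi_1(f))+\lambda\pi_0(f).\tag{3}$$

Since $\lambda\ge1/2\ge8m\tau$, property (ii) gives, for $h\in\mathcal H$,

$$\tau(\sigma(h)-1)\le\lambda\pi_0(h)/2.\tag{4}$$

Write $p=1-\pi_1(h)$. By (3) and (4), $h_1$ is optimal and $\mathcal E_Q(h)\ge\gamma p+\lambda\pi_0(h)/2$. The first two claims now follow from (3).

Using (4) again,

$$Q_X(h\ne h_1)=(\tau+\gamma)p+\tau(\sigma(h)-1+p)+\lambda\pi_0(h)\le2\tau p+3\mathcal E_Q(h).$$

If $\tau\le\gamma^\beta$, then $\tau p\le(\gamma p)^\beta\le\mathcal E_Q(h)^\beta$. This proves $\mathrm{BCC}(\beta,5)$.

If $\gamma=0$, the hypothesis $h'$ from (iii) is optimal by (3), and

$$Q_X(h\ne h')=\tau|1-\sigma(h)|+\lambda\pi_0(h).$$

This equals $\mathcal E_Q(h)$ when $\sigma(h)\le1$. Otherwise it is at most $\frac32\lambda\pi_0(h)\le3\mathcal E_Q(h)$. ∎

### A.3. Construction for Finite Star Number

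Let $\mathcal H$ be infinite with $\mathfrak s<\infty$. There are infinitely many points any two of which are separated by a hypothesis, since otherwise $\mathcal H$ would be finite. Apply Lemmas A.1 and A.2 to the family of tuples of pairwise separated points. Reversing the order if necessary, we may assume $10\in L$.

Take a homogeneous tuple $x_0,\dots,x_{2m+1}$. Every hypothesis has at most two runs on it. For $0\le j\le2m$, some $t_j\in\mathcal H$ realizes $10$ on $(x_j,x_{j+1})$. On the tuple, $t_j$ is therefore the indicator of $\{x_0,\dots,x_j\}$. Every $h\in\mathcal H$ with $h(x_0)=1$ agrees with some $t_j$ on $x_0,\dots,x_{2m}$.

**Construction of the sources.** For $i\in[m]$, put $h_i=t_{2i-1}$ and let $D_i$ be uniform on $(x_{2i-1},1)$ and $(x_{2i},0)$. A hypothesis either has $D_i$-risk at least $1/2$ or agrees with $h_i$ on the tuple. So for every $Q$ supported on the tuple,

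$$Q_X(h\ne h_i)\le2R_{D_i}(h).\tag{5}$$

**Construction of the targets.** A *profile* is a vector $z=(z_0,\dots,z_{2m})$ with $\min_jz_j=0$ and $\sum_{j=1}^{2m}|z_j-z_{j-1}|\le1/4$. For $j\in[2m]$, the target $Q_z$ puts mass $|z_j-z_{j-1}|$ on $x_j$, with label $1$ if $z_j<z_{j-1}$ and label $0$ otherwise. The remaining mass goes to $(x_0,1)$.

For a randomized classifier $f$, define

$$v_0(f)=1-f(x_1),\qquad v_j(f)=f(x_j)-f(x_{j+1})\ \ (0<j<2m),\qquad v_{2m}(f)=f(x_{2m}).$$

These numbers sum to $1$, though some may be negative.

**Lemma A.5.** *We have $\mathcal E_{Q_z}(t_j)=z_j$, and $\mathcal E_{Q_z}(h)\ge1/2$ whenever $h(x_0)=0$. For every randomized classifier $f$,*

$$\mathcal E_{Q_z}(f)\ge\sum_jv_j(f)z_j.\tag{6}$$

*If no two adjacent entries of $z$ are positive, then $Q_z$ satisfies $\mathrm{RBCC}(1,2)$.*

*Proof.* By construction, $R_{Q_z}(t_j)-R_{Q_z}(t_{j-1})=z_j-z_{j-1}$. Each $t_j$ has risk at most $1/4$, while $h(x_0)=0$ forces risk at least $3/4$. Since $\min_jz_j=0$, the first two claims follow.

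Dropping the nonnegative loss at $x_0$ gives

$$\mathcal E_{Q_z}(f)\ge z_0+\sum_{j=1}^{2m}f(x_j)(z_j-z_{j-1}),$$

which is (6) after summation by parts.

For the last claim, a hypothesis $t_j$ with $z_j>0$ has an optimal neighbor $t_{j\pm1}$, from which it differs with probability $z_j$. A hypothesis with $h(x_0)=0$ differs from any optimum with probability at most $1\le2\mathcal E_{Q_z}(h)$. ∎

### A.4. Proofs of Theorems 4.2 and 4.5

We use two observations throughout.

First, once the sources are fixed, the mean output $\bar f=\mathbb E\,\mathcal A(S)$ does not depend on the target. Because excess risk is affine, $\mathbb E\,\mathcal E_Q(\mathcal A(S))=\mathcal E_Q(\bar f)$.

Second, suppose $R_P(g)=0$ for some $g\in\mathcal H$, and $Q_X(h\ne g)\le20R_P(h)$ for all $h\in\mathcal H$. Then $P$ satisfies $\mathrm{BCC}(1,1)$ and has transfer exponent $1$, with constant $20$ and bias at most $\mathcal E_Q(g)$. It is good whenever $\mathcal E_Q(g)\le r/2$. By Lemma A.3(iv) and (5), this applies to each $D_i$ and each target in the corresponding construction.

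*Proof of Theorem 4.2.*

**(a)** Three distinct hypotheses cannot be pairwise complementary. So there are $g,g'\in\mathcal H$ that disagree at a point $x$ and agree at a point $x'$. Let every source be uniform on $\{x,x'\}$ and labeled by $g$.

Consider two realizable targets. The first is concentrated on $(x,g(x))$. The second has masses $r/2$ and $1-r/2$ on $x$ and $x'$, and is labeled by $g'$. All sources are good for both. With $p=|\bar f(x)-g(x)|$, the two excess risks are at least $p$ and $(1-p)r/2$. One of these is at least $r/4$.

For the remaining parts, put $m=\lceil K/b\rceil$. Then $m\le2/\eta$ and $2m+1\le4/\eta$. Split the sources into $m$ groups of size at most $b$, and give every source in group $i$ the distribution $D_i$.

**(b)** Use Section A.2. If $\alpha$ is the $j$-th unit vector, all sources outside group $j$ are good for $Q^\alpha$. By (2), $W_b(\mathcal A)\ge\pi_j(\bar f)$. Hence $\sigma(\bar f)\le mW_b(\mathcal A)$.

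Now put $\gamma=r/4$ and $\tau=\min\{1/(16m),\gamma^\beta\}$, so that $\tau\ge\min\{\eta,r^\beta\}/32$. By Lemma A.4, $Q^{\tau,\gamma}$ satisfies the BCC and all sources are good for it. Thus

$$W_0(\mathcal A)\ge\tau\bigl(1-mW_b(\mathcal A)\bigr).\tag{7}$$

Either $W_b(\mathcal A)\ge1/(2m)\ge\eta/4$, or $W_0(\mathcal A)\ge\tau/2$. The bound on $M_b$ follows because $W_b\ge W_0$.

**(c)** When $\mathfrak s=\infty$, this follows from (b). Otherwise use Section A.3, and choose $j$ with $v_j(\bar f)\ge1/(2m+1)\ge\eta/4$. Put $\tau=r^\beta/8$ and $\gamma=r/8\le\tau$.

If $j=0$, take $z=(\tau,0,\dots,0)$. Then $Q_z$ is realized by $t_1$ and so satisfies the BCC.

If $j\ge1$, take $z_l=0$ for $l<j$, $z_j=\tau$, and $z_l=\gamma$ for $l>j$. The total variation of $z$ is at most $2\tau\le1/4$. We verify $\mathrm{BCC}(\beta,2)$ with center $t_0$:

- For $l<j$, the hypothesis $t_l$ equals $t_0$ almost surely.
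- For $l\ge j$, it has excess risk at least $\gamma$ and differs from $t_0$ with probability at most $2\tau\le2\gamma^\beta$.
- Hypotheses with $h(x_0)=0$ have excess risk at least $1/2$.

For either choice of $z$, every group $i$ with $2i-1\ne j$ has bias at most $\gamma$, so at most $b$ sources are bad. The sum $\sum_{l>j}v_l(\bar f)$ is empty or equals $\bar f(x_{j+1})\ge0$. Therefore (6) gives

$$\mathcal E_{Q_z}(\bar f)\ge\tau v_j(\bar f)\ge\eta r^\beta/32.$$

**(d)** If $\mathfrak s=\infty$, repeat (b) with $\gamma=0$ and $\tau=1/(16m)$, using the RBCC statement of Lemma A.4. This gives $\eta/64$.

If $\mathfrak s<\infty$, choose $j$ as in (c). Let $z_j=1/8$ and let all other entries be zero. At most one group is bad, and Lemma A.5 gives the RBCC together with excess risk at least $\eta/32$. ∎

*Proof of Theorem 4.5.* Take $m=K$, $P_i=D_i$ and $\tau=1/(16K)$. We find numbers $u_i\ge0$, independent of $\alpha$, and two admissible targets on which $\bar f$ has excess risk at least

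$$\sum_iu_i\alpha_i\qquad\text{and}\qquad\tau\Bigl(1-\sum_iu_i\Bigr),$$

respectively.

If $\mathfrak s=\infty$, put $u_i=\pi_i(\bar f)$ and use $Q^\alpha$ and $Q^{\tau,0}$. The two bounds and the conditions on the targets follow from (2) and Lemma A.4.

If $\mathfrak s<\infty$, put $u_i=\max\{v_{2i-1}(\bar f),0\}$. The first profile has $z_{2i-1}=\alpha_i\mathbb 1[u_i>0]$ and all even entries zero. The second has all even entries equal to $\tau$ and all odd entries zero. Their total variations are at most $2\sum_i\alpha_i\le1/4$ and $2K\tau=1/8$. Neither has adjacent positive entries, so Lemma A.5 gives the two bounds and the conditions on the targets.

Let $U=\sum_iu_i$. Set $w=u/U$ if $U>0$, and choose $w$ arbitrarily otherwise. With $y=\sum_iw_i\alpha_i$, one of the two targets gives excess risk at least

$$\max\{Uy,\ \tau(1-U)\}\ge\frac{\tau\cdot Uy+y\cdot\tau(1-U)}{\tau+y}=\frac y{1+16Ky}.\qquad∎$$

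## B. Proofs of the Upper Bounds

**Lemma B.1** (VC Inequality; see Hanneke & Kpotufe, 2019, and Zou et al., 2026, Lemma B.1). *There is a universal constant $c\ge1$ with the following property. Let $\hat R$ be the empirical risk on $n$ independent examples from $P$, and let $A=(d\ln(en)+\ln(1/\delta))/n$. With probability at least $1-\delta$, all $h,h'\in\mathcal H$ satisfy*

$$R_P(h)-R_P(h')\le\hat R(h)-\hat R(h')+c\sqrt{P_X(h\ne h')A}+cA.$$

*Proof of Lemma 5.1.* This is the standard argument, as in Lemma 5.1 of Zou et al. Apply Lemma B.1 to each $i\in G$ with $\delta=e^{-t}/K$, so that $A\le(1+t)A_i$. All these events hold together with probability at least $1-e^{-t}$.

Take $h=\hat h_i$, and take the infimum over $h'\in\mathcal H_{P_i}$. For $y=\mathcal E_{P_i}(\hat h_i)$, the RBCC gives $y\le c\sqrt{Cy^{\beta_i}A}+cA$. Thus $y\le2cA$ or $y^{2-\beta_i}\le4c^2CA$. Since $A_i\le1$, in either case

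$$y\le4c^2C(1+t)A_i^{1/(2-\beta_i)}.$$

The transfer condition, with $\rho_i\ge1$, now yields

$$\mathcal E_Q(\hat h_i)\le\alpha_i+4c^2C^2(1+t)A_i^{\frac1{(2-\beta_i)\rho_i}}.\tag{8}$$

Take $C_1=4c^2C^2$. Integrating the tail gives the bound in expectation. ∎

*Proof of Theorem 5.2.* Let $u$ be the average of $\hat h_i$ over $i\in G$, so that $\mathcal E_Q(u)\le\zeta$. The sum of all $K$ votes lies between $(K-b)u$ and $(K-b)u+b$. Since $(K-b)/(K-2b)=1+\kappa$, we obtain, pointwise,

$$u-\kappa(1-u)\le\hat f\le u+\kappa u.\tag{9}$$

Clipping preserves these inequalities because the interval contains $u\in[0,1]$.

We have $\mathcal E_Q(\hat f)\le\zeta+\mathbb E_Q|\hat f-u|$, so (9) proves the first claim.

Now let $h^*$ be the center in the BCC, and put $q=|u-h^*|$. At a point where $h^*=0$, we have $u=q$. There, (9) and $\hat f\ge0$ give $\hat f-u\le\kappa q$ and $u-\hat f\le\min\{q,\kappa\}$. The case $h^*=1$ is symmetric. Hence

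$$|\hat f-u|\le\min\{\max(1,\kappa)\,q,\ \kappa\mathbb 1[q>0]\}.$$

Each set $\{\hat h_i\ne h^*\}$ with $i\in G$ has probability at most $C\zeta^\beta$, so $\mathbb E_Qq\le C\zeta^\beta$.

The union of these sets is $\{q>0\}$. Choose a minimal subfamily with the same union. Each of its members contains a point lying in no other member, and these points form a star centered at $h^*$. The subfamily thus has at most $\mathfrak s$ members, and $Q_X(q>0)\le\mathfrak sC\zeta^\beta$. This proves the second claim. ∎

*Proof of Lemma 5.5.* Suppose $N_2=\infty$. The lists in which no entry is covered by two others form a family that is closed under subtuples and has arbitrarily long members. Apply Lemma A.1 to this family and the dual class.

In a homogeneous triple $(g_1,g_2,g_3)$, the entry $g_2$ is not covered by $g_1,g_3$. So some $x$ satisfies $g_1(x)=g_3(x)\ne g_2(x)$. Then $L$ contains $010$ or $101$, contradicting Lemma A.2. ∎

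*Proof of Theorem 5.6.* Let $U$ be the set of uncertified indices. For each $j\in U$, choose a set $B_j$ of at most $b$ indices that witnesses the failure. Join distinct $i,j\in U$ by an edge if $i\in B_j$ or $j\in B_i$.

This graph has at most $b|U|$ edges. By Turán's theorem it has an independent set $I$ with $|I|\ge|U|/(2b+1)$. For $j\in I$, all other members of $I$ lie outside $B_j$, so $\hat h_j$ is not covered by $t$ of their hypotheses. Hence $|I|\le N_t$, and

$$|U|\le(2b+1)N_t\le3bN_t\le K/2.$$

Taking $B=[K]\setminus G$ shows that each certified $\hat h_j$ is covered by $t$ hypotheses indexed by $G$. If $t=1$, it equals one of them, so $\mathcal E_Q(\hat f)\le\zeta$.

If $t=2$, there are $i,l\in G$ with

$$\{\hat h_j\ne h^*\}\subseteq\{\hat h_i\ne h^*\}\cup\{\hat h_l\ne h^*\},$$

where $h^*$ is the center in the BCC. Thus $\mathcal E_Q(\hat h_j)\le Q_X(\hat h_j\ne h^*)\le2C\zeta^\beta$. Indices outside $G$ make up at most a fraction $2\eta$ of the certified indices, and the others have excess risk at most $\zeta$. Averaging gives the result. ∎

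*Proof of Corollary 5.7.* The lower bounds follow from Theorem 4.2, since the maximum of two nonnegative numbers is at least half their sum.

Lemma 5.1 and Jensen's inequality give $\mathbb E\zeta\le2C_1r$ and $\mathbb E\zeta^\beta\le2C_1r^\beta$. For finite classes, apply Theorem 5.6 with $t=1$, which needs no condition on the target. For infinite classes with $\mathfrak s<\infty$, apply it with $t=2$. For $\mathfrak s=\infty$, apply both bounds of Theorem 5.2, noting that $\kappa\le3\eta\le1$.

Finally, R-ERM has excess risk at most $\zeta+\eta$ for every target, which bounds $M_b^{\rm rel}$. ∎

## C. Discussions about the Proof Techniques

### C.1. The Lower Bound

Zou et al. use Fano's inequality to exploit uncertainty about the sources. Our constructions fix the sources and vary only the target, so additional source data cannot help.

Lemma A.1 is a finite form of the familiar fact that a VC class has bounded alternation along an indiscernible sequence (Simon, 2015). The earlier results on unavoidable stars and chains supply selected hypotheses with a prescribed pattern. The Bernstein and transfer conditions, however, quantify over every hypothesis in the class. The maximal choice of $k$ in Lemma A.3 controls all these other hypotheses. Interleaving the candidates by residue class is what keeps the transfer constant independent of $d$.

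### C.2. The Upper Bound

The trimmed mean is classical, and bounding a disagreement region by the star number is due to Hanneke & Yang (2015). Algorithm 2 resembles the source filter of Konstantinov et al. (2020), which keeps a source if it is close to many others. Here the relevant distance depends on the unknown $Q_X$. Covering replaces that distance by an inclusion of disagreement sets, which is valid for every target.

Lemma A.2 serves both directions in the middle case of the trichotomy. Applied to points, it produces the chain that forces the loss $\eta r^\beta$. Applied to hypotheses, it ensures that enough sources are certified to attain that loss.
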